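\documentclass[a4paper,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\conc}[1]{\mathsf{#1}}
\newcommand{\expand}{\mathsf{Exp}}
\newcommand{\oexpand}{\mathsf{1Exp}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\isa}{\sqsubseteq}

\title{Expanding Ontologies without Iteration:\\
A Short Proof that the Two Semantics of\\ Negation-Free GBoxes Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We give a short proof of the main theorem of Forssell, Kindermann, Lupp,
Sattler and Thorstensen on GBoxes, which are sets of rules that add axioms to
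an ontology. The theorem says that, for rules without negation-as-failure, the
weakest theory that entails the ontology and obeys the rules is unique up to
equivalence and is given by a least fixpoint. We define this theory directly
and check three properties of it, without induction, a fixpoint theorem, or
deductive closures. The proof needs only that entailment is reflexive and
transitive, so it also removes the original restriction of the fixpoint result
to finite languages. As an application, we derive their test for GBox
containment for substitution-invariant logics, under two conditions on the
language, and show that neither condition can be omitted.
\end{abstract}

\section{Introduction}

Ontologies often repeat one pattern of axioms for many different concepts.
Forssell, Kindermann, Lupp, Sattler and Thorstensen~\cite{FKLST} state such a
pattern once, as a rule called a \emph{generator}: whenever an instance of its
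body is entailed, the matching instance of its head is added. A set of
generators is a \emph{GBox}, and a \emph{language} lists the expressions that
may be substituted for variables.

\begin{example}\label{ex:food}
Take the ontology
\[
\ont=\{\conc{Salmon}\isa\conc{Toxic},\
\conc{Seal}\isa\exists\conc{eats}.\conc{Salmon},\
\conc{Orca}\isa\exists\conc{eats}.\conc{Seal}\},
\]
the language $\{\conc{Salmon},\conc{Seal},\conc{Orca}\}$, and the generator
\[
\{?X\isa\exists\conc{eats}.?Y,\ ?Y\isa\conc{Toxic}\}
\rightarrow\{?X\isa\conc{Toxic}\}.
\]
Firing it adds $\conc{Seal}\isa\conc{Toxic}$ and then
$\conc{Orca}\isa\conc{Toxic}$.
\end{example}

A GBox can be read in two ways. The model-theoretic semantics selects the
weakest theories that entail the ontology and obey the generators. These are
called \emph{expansions}. The fixpoint semantics selects the least superset of
the ontology to which firing adds nothing. The main theorem of~\cite{FKLST} is
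that the two readings agree for generators without negation-as-failure. It has
two parts: any two expansions are equivalent~\cite[Theorem~4.1]{FKLST}, and
for a finite language the least fixpoint exists and is an
expansion~\cite[Theorem~4.5]{FKLST}.

The original proof treats these parts separately. The first is proved by
contradiction, using the common consequences of two expansions. For the
second, the firing operator is shown to be monotone, is restricted to a finite
powerset, and so has a least fixpoint. That this fixpoint is
entailment-minimal is left to the reader. The usual way to supply this step is
an induction on the rounds of firing.

We replace all of these steps by one observation: \emph{it suffices to fire,
once, those instances whose bodies follow from every theory that entails the
ontology and obeys the generators}. This yields both parts together, for
finite and infinite languages and GBoxes alike (Theorem~\ref{thm:main}).
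Defining a least closed object by quantifying over all closed objects is a
classical idea~\cite{Tarski,Aczel}, and a similar set of heads appears in
input/output logic~\cite{MvdT}. Our contribution is to arrange these ideas so
that one definition handles both semantics. Section~\ref{sec:related} compares
the result with the known arguments.

\subsection{Examples}

\begin{example}[Forced instances]\label{ex:forced}
In Example~\ref{ex:food}, any theory that entails $\ont$ and obeys the
generator entails its body for $(?X,?Y)=(\conc{Seal},\conc{Salmon})$ and for
$(?X,?Y)=(\conc{Orca},\conc{Seal})$. We will call these instances
\emph{forced}. Adding their heads gives the least fixpoint
\[
F=\ont\cup\{\conc{Seal}\isa\conc{Toxic},\ \conc{Orca}\isa\conc{Toxic}\}.
\]
\end{example}

\begin{example}[Entailment versus inclusion]\label{ex:orders}
The theory $F'=\ont\cup\{\conc{Seal}\sqcup\conc{Orca}\isa\conc{Toxic}\}$ is
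equivalent to $F$, so it obeys the generator. It is not a fixpoint, since it
contains neither of the two heads. Moreover, $F\cap F'=\ont$ does not obey the
generator. Thus the Datalog argument, which intersects all models, does not
carry over verbatim.
\end{example}

\section{Preliminaries}

We work in the setting of~\cite{FKLST}. Fix a description logic
(DL)~\cite{Handbook}. A \emph{theory} is any set of its axioms, and an
\emph{ontology} is a finite theory. For theories $S$ and $T$, we write
$S\models T$ if $S$ entails each axiom of $T$. In particular, $S$ entails a
union of theories exactly when it entails each of them. Unless stated
otherwise, we use only two properties of entailment:
\begin{itemize}
\item[(R)] if $T\subseteq S$, then $S\models T$;
\item[(T)] if $S\models T$ and $T\models U$, then $S\models U$.
\end{itemize}
Two theories are \emph{equivalent} if each entails the other. We call $T$
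\emph{strictly weaker} than $S$ if $S\models T$ and $T\not\models S$.

Some individual, concept and role names are marked as \emph{variables}, written
$?X$, $?Y$, and so on. Entailment treats them like other names. A
\emph{template} is an ontology, possibly with variables, and a \emph{language}
$\lang$ is any set of individuals, concepts and roles. A \emph{substitution}
$\sigma$ on a set of variables sends each of them to an expression of the same
type. It is an \emph{$\lang$-substitution} if all its values lie in $\lang$.
We write $T\sigma$ for the result of making these replacements in $T$
simultaneously, leaving other names unchanged. As in~\cite{FKLST},
substitutions are required to take axioms to axioms.

\section{Generators and GBoxes}

We recall the two semantics of~\cite{FKLST}, phrased in terms of instances.

\begin{definition}
A \emph{generator} $T_B\rightarrow T_H$ consists of two templates, its
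\emph{body} $T_B$ and its \emph{head} $T_H$, where each variable of the head
occurs in the body. A \emph{GBox} $G$ is a set of generators. An
\emph{$\lang$-instance} of $G$ is a pair $T_B\sigma\rightarrow T_H\sigma$,
where $T_B\rightarrow T_H$ is in $G$ and $\sigma$ is an $\lang$-substitution
on the variables of $T_B$.
\end{definition}

When $G$ and $\lang$ are clear, we just speak of \emph{instances}
$B\rightarrow H$.

\begin{definition}[Model-theoretic semantics]
A theory $S$ is a \emph{solution} for $(G,\ont,\lang)$ if
\begin{equation}\label{eq:solution}
S\models\ont,\quad\text{and}\quad
S\models B\text{ implies }S\models H
\text{ for every instance }B\rightarrow H.
\end{equation}
An \emph{expansion} is a solution such that no solution is strictly weaker.
The set of expansions is denoted by $\expand(G,\ont,\lang)$.
\end{definition}

\begin{definition}[Fixpoint semantics]
For a theory $T$, let
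\[
\oexpand(G,T,\lang)=T\cup\bigcup\{H\mid B\rightarrow H
\text{ is an instance and }T\models B\}.
\]
A \emph{fixpoint} for $(G,\ont,\lang)$ is a theory $P\supseteq\ont$ with
$\oexpand(G,P,\lang)=P$. Spelled out, this says
\begin{equation}\label{eq:fixpoint}
P\supseteq\ont,\quad\text{and}\quad
P\models B\text{ implies }P\supseteq H
\text{ for every instance }B\rightarrow H.
\end{equation}
The least fixpoint under inclusion, if there is one, is denoted by
$\oexpand^*(G,\ont,\lang)$.
\end{definition}

By (R), condition~\eqref{eq:fixpoint} implies condition~\eqref{eq:solution}:
every fixpoint is a solution.

\section{Results}

We first prove the main theorem, and then apply it to iteration and to
containment.

\begin{theorem}\label{thm:main}
Let $G$ be any GBox, $\ont$ any ontology, and $\lang$ any language. Then
$\oexpand^*(G,\ont,\lang)$ exists, every solution entails it, and
$\expand(G,\ont,\lang)$ consists of exactly the theories equivalent to it.
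\end{theorem}

\begin{proof}
Call an instance \emph{forced} if every solution entails its body, and let
\[
F=\ont\cup\bigcup\{H\mid B\rightarrow H\text{ is forced}\}.
\]
\begin{itemize}
\item[(a)] \emph{Every solution entails $F$.} A solution entails $\ont$ and
all forced bodies, hence all forced heads by~\eqref{eq:solution}.

\item[(b)] \emph{Every fixpoint contains $F$.} A fixpoint is a solution, so it
entails all forced bodies. By~\eqref{eq:fixpoint} it contains $\ont$ and all
forced heads.

\item[(c)] \emph{$F$ is a fixpoint.} If $B\rightarrow H$ is an instance with
$F\models B$, then it is forced by (a) and (T), so $H\subseteq F$.
\end{itemize}
By (b) and (c), $F$ is the least fixpoint. By (a) and (c), it is a solution
that every solution entails. So every solution not equivalent to $F$ has a
strictly weaker solution, namely $F$. Conversely, by (T), a theory equivalent
to $F$ is again a solution that every solution entails, and hence an
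expansion.
\end{proof}

In particular, any two expansions are equivalent and the least fixpoint is one
of them. These are Theorems~4.1 and~4.5 of~\cite{FKLST}, the latter without
its assumption that $\lang$ is finite. The proof of the main theorem is now
complete, and nothing below is needed for it.

\paragraph{Size of the fixpoint}
Iteration is still the way to compute $F$. Put $\ont_0=\ont$ and
$\ont_{n+1}=\oexpand(G,\ont_n,\lang)$. Entailment is \emph{compact} if each
axiom entailed by a theory is entailed by a finite subset of it.

\begin{corollary}\label{cor:iteration}
If $G$ has a finite number $m$ of $\lang$-instances, then
$\oexpand^*(G,\ont,\lang)=\ont_m$. If entailment is compact, then
$\oexpand^*(G,\ont,\lang)=\bigcup_n\ont_n$ for all $G$ and $\lang$.
\end{corollary}

\begin{proof}
A body entailed by a subset of $F$ is entailed by $F$, so its head lies in
$F$. Hence every $\ont_n$ is a subset of $F$, and by (b) it suffices to show
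that the stated theories are fixpoints. In the first case, each round that
changes the theory adds a head that was not yet included. This can happen at
most $m$ times, and after a round without change the sequence is constant, so
$\ont_{m+1}=\ont_m$. In the second case, bodies are finite, so a body entailed
by the union is entailed by some $\ont_n$. Its head then lies in $\ont_{n+1}$.
\end{proof}

For finite $G$ and finite nonempty $\lang$ we have $m\le|G|\cdot|\lang|^k$,
where $k$ bounds the number of variables in a generator. This recovers the
bound of~\cite{FKLST} on the number of heads added.

\subsubsection*{Finite vs infinite $\lang$}

Without finiteness or compactness, the union of the $\ont_n$ need not be a
solution. Thus Theorem~\ref{thm:main} covers cases that an induction on finite
rounds does not reach.

\begin{example}\label{ex:noncompact}
Take $\mathcal{ALC}$ with the reflexive-transitive closure $\conc{R}^*$ of
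roles. Let $C_0=\conc{A}$, $C_{n+1}=\forall\conc{R}.C_n$,
$\lang=\{C_0,C_1,\dots\}$ and $\ont=\{\conc{A}(\conc{a})\}$. Let $G$ consist
of
\[
\{?X(\conc{a})\}\rightarrow\{(\forall\conc{R}.?X)(\conc{a})\}
\quad\text{and}\quad
\{(\forall\conc{R}^*.\conc{A})(\conc{a})\}\rightarrow\{\conc{E}(\conc{a})\}.
\]
On the natural numbers, interpret $\conc{a}$ as $0$, $\conc{R}$ as successor,
$\conc{E}$ as $\emptyset$, and $\conc{A}$ as $\{0,\dots,n\}$. The only bodies
that hold are $C_0(\conc{a}),\dots,C_n(\conc{a})$. It follows inductively that
$\ont_n=\{C_0(\conc{a}),\dots,C_n(\conc{a})\}$. The union of the $\ont_n$
entails $(\forall\conc{R}^*.\conc{A})(\conc{a})$. It does not entail
$\conc{E}(\conc{a})$, as we see by letting $\conc{A}$ hold everywhere.
\end{example}

\subsection{GBox containment and equivalence}

Fix $\lang$ and abbreviate $\oexpand^*(G,\ont,\lang)$ to $G[\ont]$. By
Theorem~\ref{thm:main}, this theory can stand for any expansion in statements
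about entailment.

\begin{definition}[\cite{FKLST}]
We write $G_1\preceq_\lang G_2$, and call $G_1$ \emph{$\lang$-contained} in
$G_2$, if $G_2[\ont]\models G_1[\ont]$ for all ontologies $\ont$.
\end{definition}

Equivalence of GBoxes is containment in both directions.
Theorem~4.13 of~\cite{FKLST} asserts, for arbitrary $\lang$, that
$G_1\preceq_\lang G_2$ holds exactly when
\begin{equation}\label{eq:freeze}
G_2[T_B]\models T_H\quad
\text{for every generator }T_B\rightarrow T_H\text{ in }G_1.
\end{equation}
The proof given there relies on the following conditions, which are not part
of that statement:
\begin{itemize}
\item[(L1)] the variables of $G_1$ belong to $\lang$;
\item[(L2)] $\lang\sigma\subseteq\lang$ for every $\lang$-substitution
$\sigma$;
\item[(S)] $T\models U$ implies $T\sigma\models U\sigma$ for every
substitution $\sigma$.
\end{itemize}
Any set of names that includes the variables of $G_1$ satisfies (L1) and (L2),
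as does the set of all expressions. Substitution invariance (S) holds under
the usual DL semantics without the unique name assumption: an interpretation
satisfies $\alpha\sigma$ exactly when it satisfies $\alpha$ after each
variable is reinterpreted as its value under $\sigma$.

\begin{theorem}\label{thm:containment}
Let $G_1$ and $G_2$ be GBoxes and $\lang$ any language.
\begin{enumerate}
\item $G_1\preceq_\lang G_2$ if and only if $G_2[B]\models H$ for every
$\lang$-instance $B\rightarrow H$ of $G_1$.
\item Under \textup{(L1)}, \textup{(L2)} and \textup{(S)},
$G_1\preceq_\lang G_2$ if and only if \eqref{eq:freeze} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Containment gives $G_2[B]\models G_1[B]\models H$. For the converse, let
$S=G_2[\ont]$, and let $B\rightarrow H$ be an instance of $G_1$ with
$S\models B$. Then $S$ is a solution for $(G_2,B,\lang)$, so
$S\models G_2[B]\models H$ by Theorem~\ref{thm:main}. Hence $S$ is a solution
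for $(G_1,\ont,\lang)$, and the same theorem gives $S\models G_1[\ont]$.

2. By (L1), each generator of $G_1$ is an instance of itself, so containment
implies~\eqref{eq:freeze} by part~1. Conversely, assume~\eqref{eq:freeze} and
take an instance $T_B\sigma\rightarrow T_H\sigma$ of $G_1$. Put
$S=G_2[T_B\sigma]$ and $S'=\{\alpha\mid S\models\alpha\sigma\}$. For every
theory $U$,
\begin{equation}\label{eq:pullback}
S'\models U\quad\text{if and only if}\quad S\models U\sigma.
\end{equation}
Indeed, the left side gives $S\models S'\sigma\models U\sigma$ by (S), and the
right side says that $U\subseteq S'$. By (L2), if $B\rightarrow H$ is an
instance of $G_2$, then so is $B\sigma\rightarrow H\sigma$. Since $S$ is a
solution for $(G_2,T_B\sigma,\lang)$, it follows from~\eqref{eq:pullback} that
$S'$ is a solution for $(G_2,T_B,\lang)$. Therefore
$S'\models G_2[T_B]\models T_H$, that is, $S\models T_H\sigma$. Now apply
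part~1.
\end{proof}

Neither condition on $\lang$ can be omitted from part~2, even for finite
languages in $\mathcal{EL}$. So Theorem~4.13 of~\cite{FKLST} is false if read
literally.

\begin{example}[Without (L1)]
Let $\lang=\{\conc{C}\}$, and let $G_1=G_2$ consist of
$\{?X\isa\conc{A}\}\rightarrow\{?X\isa\conc{E}\}$. Containment is trivial. The
only instance has body $\{\conc{C}\isa\conc{A}\}$, which does not follow from
$T_B=\{?X\isa\conc{A}\}$. Hence $G_2[T_B]=T_B$, and \eqref{eq:freeze} fails.
\end{example}

\begin{example}[Without (L2)]
Let $\lang=\{?X,\ \exists\conc{R}.?X,\ \conc{A}\}$ and
\begin{align*}
G_1&=\bigl\{\{?X(\conc{a})\}\rightarrow
\{(\exists\conc{R}.\exists\conc{R}.?X)(\conc{a})\}\bigr\},\\
G_2&=\bigl\{\{?X(\conc{a})\}\rightarrow
\{(\exists\conc{R}.?X)(\conc{a})\}\bigr\}.
\end{align*}
Firing $G_2$ with the values $?X$ and then $\exists\conc{R}.?X$ shows that
\eqref{eq:freeze} holds. For $\ont=\{\conc{A}(\conc{a})\}$, the theory
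$G_1[\ont]$ contains
$\beta=(\exists\conc{R}.\exists\conc{R}.\conc{A})(\conc{a})$. Now let
$P=\ont\cup\{(\exists\conc{R}.\conc{A})(\conc{a})\}$. On the domain $\{0,1\}$,
interpret $\conc{a}$ as $0$, $\conc{R}$ as $\{(0,1)\}$, $\conc{A}$ as
$\{0,1\}$, and $?X$ as $\emptyset$. This model of $P$ falsifies
$?X(\conc{a})$, $(\exists\conc{R}.?X)(\conc{a})$ and $\beta$. Hence
$G_2[\ont]=P\not\models\beta$, and containment fails.
\end{example}

\section{Related work}\label{sec:related}

GBoxes, their two semantics, the coincidence theorem and the
test~\eqref{eq:freeze} are due to Forssell et al.~\cite{FKLST}. Their
uniqueness proof already uses what two expansions have in common. We ask
instead which bodies all solutions have in common. We know of no later proof
written for GBoxes, so we compare with the standard arguments for related
formalisms.

\textbf{Logic programs and inductive definitions} provide the two classical
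routes to a theorem of this kind~\cite{vEK,Aczel}. The first iterates the
operator, shows by finiteness or compactness that the limit is a fixpoint, and
shows by induction that every solution entails every stage. In
Example~\ref{ex:noncompact} it needs transfinite stages. The second proves
monotonicity and obtains the least fixpoint as an intersection, as in the
Knaster--Tarski theorem~\cite{Tarski}. Since solutions need not be fixpoints
(Example~\ref{ex:orders}), it must then pass from each solution to its
deductive closure and prove that this is a fixpoint. That route also yields
Theorem~\ref{thm:main} in full, and our proof is a streamlined relative of it.
Because $F$ is defined from the solutions, the passage to closures disappears,
and the single fact~(a) gives both entailment-minimality and the fixpoint
property.

\textbf{Input/output logic}~\cite{MvdT} contains the closest precedent that we
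know for $F$. Its reusable output can be described by taking the least
superset of the input that is closed under classical consequence and the
rules, collecting the heads that this set triggers, and closing under
consequence again. The forced heads play the same role. We keep them unclosed,
which is why $F$ is exactly the syntactic least fixpoint.

\textbf{Epistemic rules} over DLs also fire when their bodies are entailed.
They include the rules studied by Donini et al.~\cite{DLNNS} and the MKNF
rules of Motik and Rosati~\cite{MR}, whose positive nondisjunctive fragment
has a least fixpoint characterisation. Obtaining the fixpoint from a monotone
operator remains the usual method in this area; see~\cite{KY} for a recent use
with dl-programs.

\textbf{Uniform containment} of Datalog programs was characterised by
Sagiv~\cite{Sagiv} with a test of the form~\eqref{eq:freeze}. Part~1 of
Theorem~\ref{thm:containment} condenses the first half of the containment
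proof in~\cite{FKLST}. Part~2 replaces its appeal to the iterative
construction by a standard device of algebraic logic: the preimage of a
deductively closed theory under a substitution is deductively closed (see,
e.g.,~\cite{BP}).

\section{Future work}

\paragraph{GBoxes with negation}
We have not treated the extension of~\cite{FKLST} to negation-as-failure,
where expansions need not be equivalent. Step~(c) does not carry over, because
a template that $F$ fails to entail may be entailed by some solution. It would
be useful to have an equally direct description of the stratified semantics.

\paragraph{Finite representability}
For infinite languages, Theorem~\ref{thm:main} gives an expansion but no
algorithm. A natural question is for which DLs and GBoxes one can decide
whether an instance is forced, or whether $F$ is equivalent to a finite
theory.

\begin{thebibliography}{99}

\bibitem{Aczel}
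P.~Aczel. An introduction to inductive definitions. In J.~Barwise, editor,
\emph{Handbook of Mathematical Logic}, pages 739--782. North-Holland, 1977.

\bibitem{Handbook}
F.~Baader, D.~Calvanese, D.~L. McGuinness, D.~Nardi, and P.~F.
Patel-Schneider, editors. \emph{The Description Logic Handbook}. Cambridge
University Press, 2003.

\bibitem{BP}
W.~J. Blok and D.~Pigozzi. \emph{Algebraizable Logics}. Memoirs of the
American Mathematical Society, no.~396, 1989.

\bibitem{DLNNS}
F.~M. Donini, M.~Lenzerini, D.~Nardi, W.~Nutt, and A.~Schaerf. Queries, rules
and definitions as epistemic statements in concept languages. Research Report
RR-93-40, DFKI, 1993.

\bibitem{FKLST}
H.~Forssell, C.~Kindermann, D.~P. Lupp, U.~Sattler, and E.~Thorstensen.
Generating ontologies from templates: A rule-based approach for capturing
regularity. Technical report, arXiv:1809.10436, 2018.

\bibitem{KY}
S.~Killen and J.-H. You. A new well-supported semantics for description logic
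programs. arXiv:2607.21203, 2026.

\bibitem{MvdT}
D.~Makinson and L.~van der Torre. Input/output logics. \emph{Journal of
Philosophical Logic}, 29(4):383--408, 2000.

\bibitem{MR}
B.~Motik and R.~Rosati. Reconciling description logics and rules.
\emph{Journal of the ACM}, 57(5), 2010.

\bibitem{Sagiv}
Y.~Sagiv. Optimizing Datalog programs. In J.~Minker, editor, \emph{Foundations
of Deductive Databases and Logic Programming}, pages 659--698. Morgan
Kaufmann, 1988.

\bibitem{Tarski}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\bibitem{vEK}
M.~H. van Emden and R.~A. Kowalski. The semantics of predicate logic as a
programming language. \emph{Journal of the ACM}, 23(4):733--742, 1976.

\end{thebibliography}
\end{document}
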